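# Pairwise Preferences Generically Identify Correlated Reward Models Once Pairs Outnumber Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated probit models describe a population's rewards for $n$ items by a Gaussian vector. With an unrestricted covariance, they cannot be identified from pairwise preferences (Cherapanamjeri et al., 2026). In applications, the covariance is often restricted to $r$ common factors plus item-specific noise. We determine exactly when this restriction suffices. Pairwise choice probabilities generically identify the mean rewards, factor loadings and noise variances, up to the unavoidable symmetries, if and only if $\binom{n-r}{2}>2n-2$. This allows about $n-2\sqrt n$ factors, and it requires no item features, annotator identities or three-way comparisons. Under the same condition, minimizing the usual cross-entropy loss recovers the parameters at the parametric rate. For $1\le r=O(n^{1/3})$, we also give a polynomial-time algorithm that recovers them from the exact probabilities of fewer than $(r+5)n$ pairs.

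## 1 Introduction

Reward models are usually trained on anonymous answers to the question of which of two items is better. Since annotators disagree, recent models predict a distribution of rewards for each item (Siththaranjan et al., 2024; Fang et al., 2026), or a joint distribution over all items (Ameli et al., 2025). Its means measure average welfare, its variances show which items are divisive, and its correlations show which items appeal to the same people.

These readings are justified only if the data determine the distribution. Cherapanamjeri et al. (2026) proved that pairwise data do not determine a general Gaussian, whereas best-of-three data do. The difficulty is that a pair reveals one number, a difference of means divided by a standard deviation. A narrow majority may reflect a small gap in quality or a large disagreement.

The classical remedy is to restrict the covariance. Thurstone (1927) proposed independent rewards with unequal variances, his Case III. Later work introduced common factors (Takane, 1980; Maydeu-Olivares & Böckenholt, 2005), and factor models are now fitted to chatbot comparisons (Ameli et al., 2025). One can check that such a model has more equations than unknowns, but this does not show that the nonlinear equations have only one solution. Indeed, we exhibit models with two inequivalent solutions for every number of items. To our knowledge, generic uniqueness on a finite item set has not been proved for any number of factors.

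We settle this question for all $n$ and $r$. If there are more pairs than free parameters, almost every model is the only one with its choice probabilities. If the two numbers are equal, almost every model has finitely many solutions, and an open set of models has more than one. If there are fewer pairs, even the means are unidentifiable.

Our contributions are **(1)** an exact threshold for identifying factor probit models from pairwise preferences, **(2)** a parametric convergence rate for cross-entropy training above this threshold, and **(3)** a polynomial-time recovery algorithm for few factors that uses a nearly minimal number of pairs.

## 2 Related Works

Our result connects distributional reward learning with the psychometric theory of paired comparisons, using tools from factor analysis and rigidity theory.

**Distributional Reward Models.** Siththaranjan et al. (2024) show that, without distributional assumptions, comparisons do not even identify the order of the expected rewards. Fang et al. (2026) point out invariances of Gaussian reward models and remove them with additional anchor labels. Ameli et al. (2025) fit the covariance structure studied here and note that several covariances give the same variances of differences. The closest result is that of Cherapanamjeri et al. (2026), whose impossibility theorem concerns the unrestricted case $r=n-1$. We show that this barrier persists generically down to about $n-2\sqrt n$ factors and disappears below that number.

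**Thurstonian Scaling.** Factor models for paired comparisons go back to Takane (1980) and the wandering vector model (De Soete & Carroll, 1983). Identification has been studied when each respondent judges several pairs (Maydeu-Olivares & Böckenholt, 2005; Maydeu-Olivares & Hernández, 2007). Such data reveal correlations between answers, which we do not observe. For Case III, Iverson (1987) studies representations in psychophysics, and Katkov et al. (2006) find singular parameters at which signal and noise are hard to separate.

**Generic Identifiability.** In factor analysis, the covariance itself is observed. It generically determines the noise variances below the counting bound of Ledermann (1937), as proved by Bekker & ten Berge (1997). We use their theorem in our last step. Our main difficulty comes earlier, because each observed variance is divided by the square of an unknown difference of means. To address it, we adapt the principle of Connelly (2005) that a generic configuration passes its stresses to every configuration with the same measurements. We also exchange the two sides of a bilinear system when counting its solutions, as in the study of geometric rank (Kopparty et al., 2020). The new steps are a dimension bound that is sharp at the parameter count, and a proof that one stress excludes all alternative means at once.

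## 3 Factor Probit Reward Models

There are $n\ge3$ items and $0\le r\le n-1$ factors. A random annotator assigns item $i$ the reward
$$U_i=\mu_i+p_i^\top\xi+\varepsilon_i,\qquad \xi\sim N(0,I_r),\quad \varepsilon_i\sim N(0,v_i),$$
where $\xi,\varepsilon_1,\dots,\varepsilon_n$ are independent. The vector $\xi$ is the annotator's taste. The loadings $p_i\in\mathbb R^r$ are the rows of a matrix $L$, and $v_i>0$. All of $\theta=(\mu,L,v)$ is unknown.

Each comparison is made by a fresh annotator, who prefers $i$ to $j$ with probability
$$\pi_{ij}(\theta)=\Phi\left(\frac{\mu_i-\mu_j}{\sqrt{D_{ij}}}\right),\qquad D_{ij}=\|p_i-p_j\|^2+v_i+v_j. \tag{1}$$
Our identifiability results also hold if the normal distribution function $\Phi$ is replaced by another known, strictly increasing, symmetric link, such as the logistic function.

No choice data can detect the transformation
$$\mu_i\mapsto a\mu_i+b,\qquad p_i\mapsto aOp_i+p_0,\qquad v_i\mapsto a^2v_i,$$
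where $a>0$ and $O$ is orthogonal. We call parameters related in this way *equivalent*. We call $\theta$ *identifiable* if every $\theta'$ with $\pi(\theta')=\pi(\theta)$ is equivalent to it. A statement holds *generically* if it holds outside a Lebesgue null set. Only the true parameter is assumed generic. The competitor $\theta'$ is arbitrary and may use fewer factors.

Generic means are distinct, and $\pi$ reveals their order. We therefore label the items so that $\mu_1<\dots<\mu_n$. The remaining information in $\pi$ is
$$W_{ij}:=\Phi^{-1}(\pi_{ij})^{-2}=\frac{D_{ij}}{(\mu_i-\mu_j)^2}. \tag{2}$$

Each equivalence class has one *normal form*. It consists of $\mu$, the Gram matrix of the vectors $p_i-p_n$, and $v$, after normalizing to $\mu_1=0$ and $\mu_2=1$. The normal forms have dimension $(r+2)n-\binom{r+1}{2}-2$. Subtracting this from the number of pairs gives the *surplus*
$$\Delta=\binom{n-r}{2}-(2n-2).$$

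## 4 Learning Reward Distributions from Pairs

This section shows that the sign of $\Delta$ decides whether pairwise training recovers the reward distribution.

### 4.1 The Pairwise Loss

The population loss of a candidate $\theta'$ is the cross-entropy
$$\mathcal L(\theta')=-\sum_{i\ne j}\pi_{ij}(\theta)\log\pi_{ij}(\theta').$$
Its minimizers are exactly the $\theta'$ with $\pi(\theta')=\pi(\theta)$. Given $N$ comparisons of each pair, the empirical loss $\mathcal L_N$ replaces $\pi_{ij}(\theta)$ by the observed frequency.

### 4.2 Provably Recovering the Rewards

The argument has three steps. We first derive linear tests that the means of every minimizer must pass (Proposition 4.1). We then bound the dimension of a related system of equations (Proposition 4.2). This bound yields one test that all incorrect means fail (Proposition 4.3). Together with an explicit ambiguity (Proposition 4.4), these steps give the exact threshold (Theorem 4.5). All proofs are in Appendix A.

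Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with zero diagonal. It carries the entrywise product $\circ$ and the inner product $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$. We regard $D$ and $W$ as elements of $\mathbb S$. For $x,t\in\mathbb R^n$, define $[x],s(t)\in\mathbb S$ by
$$[x]_{ij}=x_i+x_j,\qquad s(t)_{ij}=\frac{t_i-t_j}{\mu_i-\mu_j}.$$

Let $H=\{c\in\mathbb R^n:\sum_ic_i=0\}$ be the space of contrasts. The contrasts unaffected by taste form the subspace $K=\{c\in H:L^\top c=0\}$, whose generic dimension is $k=n-1-r$. Write $M|_K$ for the quadratic form $c\mapsto c^\top Mc$ on $K$, and set
$$\mathcal T=\{M\in\mathbb S:(M-[y])|_K=0\text{ for some }y\in\mathbb R^n\},\qquad \mathcal N=\mathcal T^\perp.$$
The space $\mathcal T$ consists of the first-order changes of $D$ under changes of $(L,v)$. A *stress* of $\theta$ is a matrix $\Omega\in\mathcal N$ with $\langle\Omega,D\circ s(t)\rangle=0$ for all $t\in\mathbb R^n$.

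We describe incorrect means by two kinds of *rivals*, each with a weight matrix $w(t)\in\mathbb S$.

- A *finite rival* is a strictly increasing $t\neq\mu$ with $t_1=\mu_1$ and $t_2=\mu_2$. Its weights are $w(t)_{ij}=s(t)_{ij}^{-2}$.
- An *infinitesimal rival* is a nonzero element of $V=\{t\in\mathbb R^n:t_1=t_2=0\}$. Its weights are $w(t)=s(t)$.

We say that $\Omega$ *accepts* a rival $t$ if
$$\sum_{j\ne i}\Omega_{ij}\,w(t)_{ij}=0\quad\text{for all }i. \tag{3}$$

**Proposition 4.1** (Stresses accept all minimizers). *Let $\theta$ be generic and $\pi(\theta')=\pi(\theta)$. Then every stress $\Omega$ of $\theta$ satisfies*
$$\sum_{j\ne i}\Omega_{ij}\frac{(\mu_i-\mu_j)^2}{(\mu'_i-\mu'_j)^2}=0\quad\text{for all }i.$$

These equations do not involve the competitor's loadings or variances. It therefore suffices to find a stress that accepts no finite rival. To do so, we study the transpose of the linear system (3).

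**Proposition 4.2** (The transposed system has few solutions). *Let $\Delta>0$ and let $(\mu,L)$ be generic. For each kind of rival,*
$$\dim\{(t,x):t\text{ is a rival},\ x\in\mathbb R^n,\ [x]\circ w(t)\in\mathcal T\}\le n-1.$$

For finite rivals, this bound implies that almost no element of $\mathcal N$ accepts any rival. The stresses form only a subspace of $\mathcal N$, which might lie inside the exceptional set. The bound for infinitesimal rivals shows that this subspace moves enough with $D$ to escape it.

**Proposition 4.3** (One stress rejects all rivals). *If $\Delta>0$, then a generic $\theta$ has a stress that accepts no finite rival.*

Hence the means are identified, and (2) then gives $D$. Genericity cannot be dropped, even when the means are distinct. The following ambiguity arises when the standard deviation of each reward is proportional to its mean, as in Weber's law.

**Proposition 4.4** (Inversion preserves all pairs). *Suppose that $\mu_i>0$ and $\|p_i\|^2+v_i=\mu_i^2$ for all $i$. Define $\theta'$ by*
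$$\mu_i'=-1/\mu_i,\qquad p_i'=p_i/\mu_i^2,\qquad v_i'=v_i/\mu_i^4.$$
*Then $\pi(\theta')=\pi(\theta)$, and $\mu'$ is not an affine function of $\mu$.*

These parameters form a null set. When $\Delta=0$, however, we show that their ambiguity spreads to an open set. This completes the classification.

**Theorem 4.5** ($\mathcal L$ identifies the rewards iff $\Delta>0$). *Let $n\ge3$ and $0\le r\le n-1$.*

*(a) If $\Delta>0$, then a generic $\theta$ is identifiable. Thus every minimizer of $\mathcal L$ has the true means, loadings and noise variances, up to equivalence.*

*(b) If $\Delta=0$, then for generic $\theta$ the minimizers form finitely many equivalence classes. For a nonempty open set of $\theta$, some minimizer has means that are not an affine function of $\mu$.*

*(c) If $\Delta<0$, then for generic $\theta$ the minimizers have a continuum of different normalized means.*

For example, Thurstone's Case III is generically identifiable exactly when there are at least five items. One factor requires seven items, and two factors require eight. One hundred items support up to 79 factors. The theorem also gives a rate for finite samples.

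**Corollary 4.6** (Parametric rate). *Let $\Delta>0$ and let $\theta$ be generic. If $\mathcal L_N(\hat\theta_N)\le\inf\mathcal L_N+1/N$, then the normal forms of $\hat\theta_N$ and $\theta$ differ by $O_P(N^{-1/2})$.*

No compactness constraint on $\hat\theta_N$ is needed.

## 5 Efficient Recovery from Few Pairs

The loss is nonconvex and involves all pairs. With few factors, linear algebra on a small set of pairs is enough. In this section the items need not be sorted.

**Setup.** Take the first $b=r+5$ items as *anchors*, and compare every item with the anchors only. Let $S\subset\mathbb R^b$ be spanned by the all-ones vector, the vector $(\|p_j\|^2+v_j)_{j\le b}$, and the columns of $L$ restricted to the anchors. Generically $S$ has codimension three. So there are $q_1,\dots,q_b\in\mathbb R^3$ with $S=\{h:\sum_jh_jq_j=0\}$.

**A Cubic Relation.** For a non-anchor $i$, the vector $(D_{ij})_{j\le b}$ lies in $S$. By (2),
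$$\sum_{j\le b}W_{ij}(\mu_i-\mu_j)^2q_j=0. \tag{4}$$
Define the $3\times3$ matrix $\Gamma(u)=\sum_{j\le b}u_j\,q_j\,(1,\mu_j,\mu_j^2)$. For the observed row $u=(W_{ij})_{j\le b}$, equation (4) says that $(\mu_i^2,-2\mu_i,1)^\top$ lies in the kernel of $\Gamma(u)$. All these rows are therefore zeros of the single cubic $\det\Gamma$. We interpolate this cubic and read the parameters from its coefficients.

**Theorem 5.1** (Polynomial-time recovery). *Let $r\ge1$ and $n\ge\binom{r+5}{3}+r+4$. For generic $\theta$, an equivalent parameter can be computed from the exact values $\Phi^{-1}(\pi_{ij})$ of the pairs that contain an anchor. The computation takes $O(r^9+nr^2)$ arithmetic operations and square roots.*

This design has fewer than $(r+5)n$ pairs. By the dimension of the normal forms, any fixed design that allows generic recovery has at least $(r+2)n-\binom{r+1}2-2$ pairs.

## 6 Discussion

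**Scope of the Guarantees.** The results assume a known link and a correctly specified model. They do not decide identifiability inside null subfamilies, such as models with equal noise variances. The constant in Corollary 4.6 depends on $\theta$ and can be large near unidentifiable parameters, so three-way comparisons may still be much more sample-efficient. If responses are compared only within a prompt, the theorem applies to each prompt separately, with its own shift and scale.

**Computation at the Threshold.** Identifiability holds up to about $n-2\sqrt n$ factors, while our algorithm handles $O(n^{1/3})$ factors and exact inputs. We do not know whether efficient and stable recovery is possible on the whole identifiable range.

## 7 Conclusion

We proved that a factor probit model is generically identifiable from pairwise preferences exactly when there are more pairs than free parameters. In this regime, anonymous binary comparisons separate an item's average quality from the disagreement about it. They also separate shared differences in taste from item-specific noise. The generic barrier to learning correlations from pairs arises only when the number of factors is within about $2\sqrt n$ of the number of items.

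## A Proofs

By (2), all sets and maps whose dimensions we count are semialgebraic. We use the following standard facts about them (Bochnak et al., 1998, Chapters 2 and 9).

- A subset of a manifold is null iff it has lower dimension iff it has empty interior.
- If all nonempty fibers of a map have dimension at most $h$, then the dimension of the domain is at most that of the image plus $h$. Equality holds if they all have dimension $h$.
- The generic fiber of a map from a set of dimension $e$ to a manifold of dimension $m$ has dimension at most $e-m$.
- After removing a closed set of dimension less than $e$, a set of dimension $e$ is a $C^1$ manifold, and a given function on it is $C^1$.

The map $M\mapsto M|_H$ is an isomorphism from $\mathbb S$ to the quadratic forms on $H$, since the form takes the value $-2M_{ij}$ at $e_i-e_j$. We write $\operatorname{rk}M$ for the rank of $M|_H$. For $c,c'\in H$, expansion gives
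$$c^\top[y]c'=-2\sum_iy_ic_ic_i',\qquad c^\top Dc=-2\|L^\top c\|^2-2\sum_iv_ic_i^2. \tag{5}$$
The forms on $H$ that vanish on $K$ are exactly the forms $(L^\top c)^\top(\dot L^\top c)$ with $\dot L\in\mathbb R^{n\times r}$. So $\mathcal T$ is the image of the differential of $(L,v)\mapsto D$.

Let $\Theta$ be the connected open set of parameters with increasing means, and let $\Psi:\Theta\to\mathbb S$ send $\theta$ to $W$. The image of its differential is
$$\operatorname{im}d\Psi(\theta)=\left\{\left(\frac{M_{ij}-2D_{ij}s(t)_{ij}}{(\mu_i-\mu_j)^2}\right)_{i\ne j}:M\in\mathcal T,\ t\in\mathbb R^n\right\}, \tag{6}$$
where $t$ is the change of $\mu$. We have $\mathbb R^n=V\oplus\operatorname{span}(\mathbf 1,\mu)$, $s(\mathbf 1)=0$, and $D\circ s(\mu)=D\in\mathcal T$. Hence it suffices to take $t\in V$, both in (6) and in the definition of a stress.

### A.1 Proof of Proposition 4.1

Let $e$ be the maximal rank of $d\Psi$. Since $\Psi$ is rational, this rank is attained generically, and $X=\Psi(\Theta)$ has dimension $e$. Choose a closed set $X_0$ of smaller dimension such that $X\setminus X_0$ is an $e$-dimensional $C^1$ manifold. The preimage of $X_0$ is null. Otherwise it would contain an open set on which $d\Psi$ has rank $e$, and the image of that set would have dimension $e$.

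Let $d\Psi(\theta)$ have rank $e$, and let $\Psi(\theta')=\Psi(\theta)\notin X_0$. Then $\Psi$ maps neighborhoods of both parameters into $X\setminus X_0$. The images of both differentials lie in the tangent space of this manifold, and the image at $\theta$ fills it. Therefore
$$\operatorname{im}d\Psi(\theta')\subseteq\operatorname{im}d\Psi(\theta).$$

If $\Omega$ is a stress, then by (6) the matrix with entries $\Omega_{ij}(\mu_i-\mu_j)^2$ is orthogonal to the right side. It is thus orthogonal to $\partial\Psi/\partial v_i$ at $\theta'$. This derivative has entries $(\mu_i'-\mu_j')^{-2}$ in row and column $i$ and zeros elsewhere, which gives the claim. $\square$

### A.2 Proof of Proposition 4.2

The condition $[x]\circ w(t)\in\mathcal T$ means that, for some $y$, the matrix
$$M=[x]\circ w(t)-[y] \tag{7}$$
satisfies $M|_K=0$. We split the solutions by the rank of $M$. Forms of high rank vanish on few subspaces, and few triples $(t,x,y)$ give forms of low rank. Put
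$$f(j)=jk-\binom j2.$$

**Lemma A.1** (Vanishing on a subspace). *Let $\operatorname{rk}M=\rho\ge1$ and $j=\lceil\rho/2\rceil$. The $k$-dimensional subspaces $K\subseteq H$ with $M|_K=0$ have codimension at least $f(\min(j,k))$ in the Grassmannian. There are none if $j>r$.*

**Proof.** The quotient of $H$ by the kernel of $M|_H$ is a nondegenerate quadratic space of dimension $\rho$. The form vanishes on the image of $K$, so this image has dimension $i\le\min(k,\lfloor\rho/2\rfloor)$. Thus $k\le(n-1-\rho)+\lfloor\rho/2\rfloor$, which means $j\le r$.

We compute the codimension among ordered bases of $K$. Up to reordering, the images of the first $i$ basis vectors are independent. Their mutual products vanish, which gives $\binom{i+1}2$ equations with independent differentials. The other images lie in their span, which gives $(k-i)(\rho-i)$ further conditions.

When $i$ increases by one, the total decreases by $k+\rho-3i-2$. This is positive as long as $i+1\le\min(k,\rho/2)$. The minimum is therefore attained at $i=\min(k,\lfloor\rho/2\rfloor)$, where it equals $f(\min(j,k))$. $\square$

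**Lemma A.2** (Matrices of a given rank). *Let $n\ge5$, let $\mu$ be generic, and fix one kind of rival. Let $E_\rho$ be the set of $(t,x,y)$ such that $t$ is a rival and the matrix (7) has $\operatorname{rk}M=\rho$. Then*

*(a) $\dim E_\rho\le n+2\rho+1$;*

*(b) $\dim E_\rho\le n+2\rho$ if $\rho\le n-4$;*

*(c) $\dim E_0\le n-1$.*

**Proof.** Put $z_i=(\mu_i,t_i)\in\mathbb R^2$. Then $w_{ij}=w(z_i,z_j)$ is the slope of the segment from $z_i$ to $z_j$, or the inverse square of this slope. In the second case all slopes are positive.

We let $\mu$ vary and drop the normalization of $t_1,t_2$, keeping the requirement that the $z_i$ are not all collinear. Dropping the normalization adds two dimensions. Indeed, $M$ is invariant under $(t,y)\mapsto(t+\alpha\mu+\beta\mathbf 1,\,y+\alpha x)$ for infinitesimal rivals, and under $(t,x)\mapsto(\alpha t+\beta\mathbf 1,\,\alpha^2x)$ with $\alpha>0$ for finite rivals. It therefore suffices to bound the dimension of the set of all data $(z_i,x_i,y_i)_{i\le n}$ by
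$$2n+2\rho+3,\qquad 2n+2\rho+2,\qquad 2n+1$$
in the three cases. Passing to the generic fiber over $\mu$ and normalizing $t$ then subtracts $n+2$.

*(a)* A symmetric matrix of rank $\rho$ has a nonsingular principal submatrix of order $\rho$. Apply this to $M|_H$ in the basis $(e_i-e_1)_{i\ge2}$. We obtain a set $B$ of $\rho+1$ items such that $M$ is nondegenerate on the space $H_B$ of contrasts supported on $B$. There are finitely many choices of $B$, so we fix one. If $B$ contains all items, the trivial bound $4n$ suffices.

For $a\notin B$, there is a unique contrast $c$ supported on $B\cup\{a\}$ that has $c_a=1$ and is $M$-orthogonal to $H_B$. By (5), it does not depend on $y_a$. Since $\operatorname{rk}M=\rho$, it lies in the kernel of $M|_H$. The equation $c^\top Mc=0$ contains $y_a$ with coefficient $2$. Thus $y_a$ is a rational function of $(z_a,x_a)$ and the data on $B$. In particular, the data on $B\cup\{a\}$ have $4\rho+7$ free coordinates.

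Since $c$ is in the kernel, $Mc=\gamma\mathbf 1$ for some $\gamma$. Define
$$A_a(z)=\sum_{j\in B\cup\{a\}}c_j\,w(z,z_j),\qquad C_a(z)=\sum_{j\in B\cup\{a\}}c_jx_j\,w(z,z_j),\qquad \lambda_a=\gamma+\sum_jc_jy_j.$$
All three are determined by the data on $B\cup\{a\}$. For any other item $i$, row $i$ of $Mc=\gamma\mathbf 1$ reads
$$x_iA_a(z_i)+C_a(z_i)=\lambda_a. \tag{8}$$

The rational function $A_a$ is nonzero, because its term $w(\cdot,z_a)$ has a line of poles that no other term has. So (8) confines $(z_i,x_i)$ to a set of dimension at most two, and $y_i$ is determined as above. The total dimension is at most
$$4\rho+7+2(n-\rho-2)=2n+2\rho+3.$$

*(b)* We save one dimension in this count. Call the data on $B\cup\{a\}$ *degenerate* if $x_a=0$, or if $A_a$ and $C_a-\lambda_a$ have infinitely many common zeros. We first show that degenerate data have dimension at most $4\rho+6$.

This is clear for $x_a=0$. It also holds for the data where $c_j=0$ for some $j\in B$, because $c_j$ is a nonzero rational function of the free coordinates. To see that it is nonzero, take any contrast $c$ with support $B\cup\{a\}$ and $c_a=1$, and set $x=0$ and $y_j=1/c_j$. By (5), this $c$ spans the kernel of $M$ on $H_{B\cup\{a\}}$.

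Now suppose that $c$ has full support on $B\cup\{a\}$. For $j\in B\cup\{a\}$, row $j$ of $Mc=\gamma\mathbf 1$ reads
$$\sum_{l\ne j}c_l(x_j+x_l)w_{jl}+2c_jy_j=\lambda_a.$$
So the data on $B\cup\{a\}$ are determined by $(z,x,c)$ and $\lambda_a$. The triples $(z,x,c)$ have dimension $3(\rho+2)+\rho=4\rho+6$, and they determine $A_a$ and $C_a$. The zero set of $A_a$ has dimension at most one, so $C_a$ has only finitely many infinite level sets on it. Hence only finitely many values of $\lambda_a$ give infinitely many common zeros. This proves the bound for degenerate data.

Since $\rho\le n-4$, there are distinct items $a,a',i$ outside $B$. We distinguish three cases.

1. The data on $B\cup\{a\}$ or on $B\cup\{a'\}$ are degenerate. Starting the count in (a) with that item saves one dimension.
2. Neither is degenerate, and $A_a(z_{a'})=0$. By (8), $z_{a'}$ is one of finitely many common zeros. Item $a'$ then contributes at most one dimension instead of two.
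3. Neither is degenerate, and $A_a(z_{a'})\ne0$. Put $\varphi_a=(\lambda_a-C_a)/A_a$, and define $\varphi_{a'}$ in the same way. By (8), $\varphi_a$ is continuous at $z_{a'}$ with value $x_{a'}$. Let $z\to z_{a'}$ along a path on which $w(z,z_{a'})\to\infty$. Then $\varphi_{a'}(z)\to-x_{a'}$. Since $x_{a'}\neq0$, the two rational functions differ. Item $i$ satisfies (8) for both $a$ and $a'$. If $A_a(z_i)A_{a'}(z_i)=0$, then $z_i$ lies in a finite set. Otherwise $z_i$ lies in the set $\{\varphi_a=\varphi_{a'}\}$, of dimension at most one, and $x_i$ is determined. In both cases item $i$ contributes at most one dimension.

*(c)* Now $[x]\circ w=[y]$, so $y$ is determined by $(z,x)$. For fixed $z$, the admissible $x$ form a linear space $X_z$. Relabel the items so that $z_1,z_2,z_3$ are not collinear. Then $w_{12},w_{13},w_{23}$ are pairwise distinct.

For $i\ge4$, the three numbers
$$\begin{aligned}&(x_1+x_2)w_{12}+(x_3+x_i)w_{3i},\\&(x_1+x_3)w_{13}+(x_2+x_i)w_{2i},\\&(x_2+x_3)w_{23}+(x_1+x_i)w_{1i}\end{aligned} \tag{9}$$
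all equal $y_1+y_2+y_3+y_i$. Write their vector as $\sigma+x_iu$, where $u=(w_{3i},w_{2i},w_{1i})$ and $\sigma$ is linear in $(x_1,x_2,x_3)$. The vector $u$ is not constant, since otherwise $z_1,z_2,z_3$ would lie on one line through $z_i$. Thus $x_i$ is determined by $(x_1,x_2,x_3)$, and $\dim X_z\le3$.

Moreover, $\det(\mathbf 1,u,\sigma)=0$. This is a linear equation in $(x_1,x_2,x_3)$ whose coefficient vector $g(z_i)$ is rational in $z_i$. Let $z_i\to z_1$ along a line on which $w_{1i}=\omega$. The first two entries of $\sigma+x_1u$ become equal, and expanding the determinant gives
$$g(z_i)\to(w_{12}-w_{13})\,\bigl(2\omega-w_{12}-w_{13},\ w_{23}-w_{12},\ w_{23}-w_{13}\bigr).$$
Two different values of $\omega$ give linearly independent limits. So for every such $z_1,z_2,z_3$, neither $g(z_i)$ nor the cross product $g(z_4)\times g(z_5)$ vanishes identically.

The pairs $(z,x)$ with $\dim X_z\le1$ have dimension at most $2n+1$. If $\dim X_z=2$, then $g(z_4)\times g(z_5)=0$, which gives dimension at most $(2n-1)+2$. If $\dim X_z=3$, then $g(z_i)=0$ for all $i\ge4$, which gives dimension at most $6+(n-3)+3\le2n+1$. $\square$

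**Proof of Proposition 4.2.** Since $n=k+r+1$, the condition $\Delta>0$ reads
$$f(k)=\binom{k+1}2\ge2n-1,\qquad\text{equivalently}\qquad 4r\le k^2-3k-2.$$
Hence $k\ge4$ and $n\ge5$. Moreover, $r=0$ if $k=4$, $r\le2$ if $k=5$, and $r\le4$ if $k=6$.

Fix a generic $\mu$. The map $L\mapsto K$ is a submersion where $\dim K=k$, so a generic $L$ gives a generic $K$. It suffices to show that, for each $\rho$, the triples in $E_\rho$ with $M|_K=0$ have dimension at most $n-1$. For $\rho=0$, this is Lemma A.2(c).

Let $\rho\ge1$ and $j=\lceil\rho/2\rceil$. By Lemma A.1, we may assume $j\le r$, so $k\ge5$. Count the pairs consisting of a triple in $E_\rho$ and a subspace on which its form vanishes, and take the generic fiber over the Grassmannian. By Lemma A.1, this fiber has dimension at most
$$\dim E_\rho-f(\min(j,k)).$$

- If $j\ge k$, this is at most $(3n-2)-(2n-1)=n-1$.
- If $j<k$ and $k\ge6$, then $f(j)\ge4j+2$. Indeed, $f(j)-4j$ is concave and equals $k-4$ at $j=1$. For $k\ge7$ it equals $(k-1)(k-6)/2\ge3$ at $j=k-1$. For $k=6$ we have $j\le4$, and it equals $2$ at $j=4$. Lemma A.2(a) now gives the bound $n-1$.
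- If $k=5$, then $j\le r\le2$ and $f(j)=4j+1$. Also $\rho\le2r\le n-4$. Lemma A.2(b) gives the bound $n-1$. $\square$

### A.3 Proof of Proposition 4.3

Fix $(\mu,L)$ as in Proposition 4.2, and let $d=\dim\mathcal N$.

*Few matrices accept a rival.* For a rival $t$, let $R_t:\mathcal N\to\mathbb R^n$ send $\Omega$ to the left sides of (3). Since $x^\top R_t\Omega=\langle\Omega,[x]\circ w(t)\rangle$, we have
$$\{x:[x]\circ w(t)\in\mathcal T\}=(\operatorname{im}R_t)^\perp.$$
By Proposition 4.2, the rivals with $\operatorname{rank}R_t=m$ therefore have dimension at most $(n-1)-(n-m)=m-1$. Each is accepted by a space of dimension $d-m$. For both kinds of rival, this gives
$$\dim\{(t,\Omega):\Omega\in\mathcal N\text{ accepts }t\}\le d-1. \tag{10}$$
In particular, the set $\mathcal B\subset\mathcal N$ of matrices that accept some finite rival has dimension at most $d-1$.

*The stresses are not contained in $\mathcal B$.* Let $\mathcal E\subseteq\mathcal T$ be the linear space of matrices with entries
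$$(p_i-p_j)^\top Q(p_i-p_j)+x_i+x_j,\qquad Q=Q^\top\in\mathbb R^{r\times r},\ x\in\mathbb R^n.$$
Call $\Omega\in\mathcal N$ a stress of $D\in\mathcal E$ if $\langle\Omega,D\circ s(t)\rangle=0$ for all $t\in V$. The stresses of any $D$ form a space of dimension at least $d-(n-2)$.

For $\Omega\in\mathcal N$, define
$$V_\Omega=\{t\in V:\langle\Omega,D\circ s(t)\rangle=0\text{ for all }D\in\mathcal E\}.$$
If $\dim V_\Omega=h$, then $\Omega$ is a stress of exactly a subspace of $\mathcal E$ of codimension $n-2-h$.

Since $\mathcal E$ contains every $[x]$, each nonzero $t\in V_\Omega$ is an infinitesimal rival accepted by $\Omega$. For $h\ge1$, (10) thus implies
$$\dim\{\Omega\in\mathcal B:\dim V_\Omega=h\}\le d-1-h.$$
This also holds for $h=0$, by the bound on $\mathcal B$. Adding the fiber dimension for each $h$ gives
$$\dim\{(D,\Omega):D\in\mathcal E,\ \Omega\in\mathcal B\text{ is a stress of }D\}\le\dim\mathcal E+d-(n-2)-1.$$
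So for generic $D\in\mathcal E$, the stresses in $\mathcal B$ have dimension less than $d-(n-2)$. Some stress therefore lies outside $\mathcal B$.

*Return to the parameters.* For invertible $A\in\mathbb R^{r\times r}$, the parameter $(\mu,LA,v)$ has the same $K$. The map from $(A,v)$ to its matrix $D$ is a submersion into $\mathcal E$. The claim thus holds at $(\mu,LA,v)$ for almost all $(\mu,L,A,v)$. By Fubini's theorem, there is a fixed invertible $A$ for which it holds for almost all $(\mu,L,v)$. Since $L\mapsto LA$ is a linear isomorphism, it holds for generic $\theta$. $\square$

### A.4 Proof of Proposition 4.4

The assumption gives $D_{ij}=\mu_i^2+\mu_j^2-2p_i^\top p_j$ and $\|p_i'\|^2+v_i'=\mu_i^{-2}$. Hence
$$D_{ij}'=\frac{D_{ij}}{\mu_i^2\mu_j^2},\qquad \mu_i'-\mu_j'=\frac{\mu_i-\mu_j}{\mu_i\mu_j},$$
and (1) is unchanged. The function $m\mapsto-1/m$ is strictly concave for $m>0$, so it agrees with no affine function at three distinct points. $\square$

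### A.5 Proof of Theorem 4.5

**Part (a).** Let $\theta$ be generic and $\pi(\theta')=\pi(\theta)$. Then $\mu'$ is increasing. After an equivalence, we may assume $\mu_1'=\mu_1$ and $\mu_2'=\mu_2$. If $\mu'\ne\mu$, then $\mu'$ is a finite rival. By Proposition 4.1 every stress accepts it, which contradicts Proposition 4.3. Thus $\mu'=\mu$, and (2) gives $D'=D$.

We now use the following theorem of Bekker & ten Berge (1997).

> Let $\ell<m$ and $(m-\ell)^2>m+\ell$. For almost every $(\Lambda,\psi)\in\mathbb R^{m\times\ell}\times\mathbb R_{>0}^m$, every $(\Lambda',\psi')$ in the same set with $\Lambda'\Lambda'^\top+\operatorname{diag}\psi'=\Lambda\Lambda^\top+\operatorname{diag}\psi$ has $\psi'=\psi$.

The matrix $D$ determines the covariance of $(U_i-U_n)_{i<n}$. This covariance equals $\Lambda\Lambda^\top+\operatorname{diag}\psi$, where $\Lambda$ has rows $(p_i-p_n,\sqrt{v_n})$ and $\psi=(v_1,\dots,v_{n-1})$. Here $m=n-1$ and $\ell=r+1$, so the required inequality is $k(k-1)>2(n-1)$. It follows from $k(k+1)>4(n-1)$ and $k\ge4$.

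The constant last column of $\Lambda$ does not affect genericity. Uniqueness is invariant under $(\Lambda,\psi)\mapsto(G\Lambda,G^2\psi)$ for invertible diagonal $G$, and the map $(G,L,v)\mapsto(G\Lambda,G^2\psi)$ is a submersion. So uniqueness holds for generic $(L,v)$.

Thus $v_i'=v_i$ for $i<n$. Repeating the argument with another reference item gives $v'=v$. It follows that $\|p_i'-p_j'\|=\|p_i-p_j\|$ for all $i,j$, so the loadings differ by a rigid motion.

**The dimension of $\mathcal N$.** For the other two parts, we show that generically
$$d=\max(0,\ \Delta+n-2). \tag{11}$$
By (5), $d$ is the codimension of the span of $c_1^2,\dots,c_n^2$ among the quadratic forms on $K$. The case $k=0$ is trivial.

Squares of linear forms span all quadratic forms on $\mathbb R^k$. Hence the squares of $n$ generic linear forms span a space of dimension $\min(n,\binom{k+1}2)$. Since $n>k$, these linear forms satisfy a linear relation with all coefficients nonzero. After rescaling, they sum to zero and embed $\mathbb R^k$ into $H$. So the maximal dimension of the span is attained for one $K$, and hence for generic $K$. This proves (11).

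**Part (c).** If $\Delta<0$, then $d<n-2=\dim V$. So some nonzero $t\in V$ has $D\circ s(t)\in\mathcal T$. By (6), the kernel of $d\Psi(\theta)$ contains a vector whose $\mu$-component is $t$. At a generic $\theta$, the rank of $d\Psi$ is locally constant, so this vector is tangent to a curve on which $\Psi$ is constant. The normalized means vary along this curve.

**Part (b).** If $\Delta=0$, then $k(k+1)=4(n-1)$. So $(n,r)=(4,0)$, or $(n,r)=(6,1)$, or $k\ge7$. Write $\mu^2$ for the vector of squared means. We claim that for generic $K$ and generic positive $\mu$,
$$[\mu^2]\circ s(t)\notin\mathcal T\quad\text{for all }t\in V\setminus\{0\}. \tag{12}$$
Put $P=[\mu^2]\circ s(t)$. The linear map $(t,y)\mapsto(P-[y])|_K$ on $V\times\mathbb R^n$ is square, and its determinant is rational in $\mu$ and a basis of $K$. In the two small cases, it suffices to show that this map is injective at one point with distinct means. These means need not be positive or ordered.

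*The case $(4,0)$.* Take $\mu=(0,1,-1,2)$. If $P=[y]$, the three sums in (9) with $x=\mu^2$ are equal. They are
$$\tfrac53(t_4-t_3),\qquad 5t_4-t_3,\qquad 2t_4-t_3.$$
This forces $t=0$, and then $y=0$.

*The case $(6,1)$.* Take $(\mu_1,\mu_2,\mu_3)=(0,1,-1)$ and $K=H_{\{1,2,3\}}\oplus H_{\{4,5,6\}}$. If $(P-[y])|_K=0$, then $\alpha=P_{2i}-P_{1i}$ and $\beta=P_{3i}-P_{1i}$ do not depend on $i\in\{4,5,6\}$. The first equation gives $t_i=\alpha(\mu_i-1)/(\mu_i+1)$. The second then becomes
$$\alpha(\mu_i-1)^2+\beta(\mu_i+1)^2+t_3(\mu_i+1)(\mu_i^2+1)=0.$$
These three polynomials in $\mu_i$ are linearly independent. For generic $\mu_4,\mu_5,\mu_6$, we obtain $\alpha=\beta=t_3=0$. Hence $t=0$, and then $y=0$.

*The case $k\ge7$.* We repeat the count in Lemma A.2(a) for infinitesimal rivals, with $\mu>0$ and $x=\mu^2$. Rank zero cannot occur for generic $\mu$, by the case $(4,0)$ applied to each set $\{1,2,3,i\}$.

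For rank $\rho\ge1$, the items in $B$ contribute $3(\rho+1)$ dimensions, and item $a$ contributes two. In (8), the coefficient of $t_i$ is $\sum_jc_j(\mu_i^2+\mu_j^2)/(\mu_i-\mu_j)$. This function of $\mu_i$ has a pole at $\mu_a$, so each further item contributes at most one dimension. The total is at most $n+2\rho+3$.

For generic $\mu$, the pairs $(t,y)$ of rank $\rho$ with $t\in V\setminus\{0\}$ therefore have dimension at most $\min(2\rho+1,2n-2)$. Let $j=\lceil\rho/2\rceil$. As shown in Appendix A.2, $f(j)\ge4j+2$ for $j<k$, and here $f(k)=2n-2$. By Lemma A.1, only finitely many such pairs satisfy $(P-[y])|_K=0$ for generic $K$. The set of these pairs is invariant under scaling, so it is empty. This proves (12).

Fix $(\mu,L)$ with $\mu>0$ that satisfies (11) and (12). Let $\theta_\epsilon$ have means $\mu$, loadings $\epsilon L$, and variances $\mu_i^2-\epsilon^2\|p_i\|^2$. For $\epsilon>0$, the space $\mathcal T$ does not depend on $\epsilon$ and has codimension $n-2$. As $\epsilon\to0$, we have $D\to[\mu^2]$. By (12) and (6), $d\Psi(\theta_\epsilon)$ is surjective for small $\epsilon>0$.

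Proposition 4.4 gives a parameter $\theta_\epsilon'$ with the same image and different normalized means. Choose neighborhoods of $\theta_\epsilon$ and $\theta_\epsilon'$ that have no normalized means in common. The image of the first contains a neighborhood of $\Psi(\theta_\epsilon)$. So every parameter close enough to $\theta_\epsilon'$ shares its probabilities with a parameter that has different normalized means. This is the required open set.

Finally, the normal forms have the same dimension as $\mathbb S$. The matrices $W$ with infinitely many normal forms in their fiber thus form a null set. Since $d\Psi$ is surjective at one point, it is surjective generically, and the preimage of this set is null. $\square$

### A.6 Proof of Corollary 4.6

Let $X$, $X_0$ and $e$ be as in Appendix A.1. The points of $X$ with more than one normal form have dimension less than $e$. Otherwise they would contain a relatively open subset of $X\setminus X_0$. Its preimage would be a nonempty open set of unidentifiable parameters, contrary to Theorem 4.5(a).

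We may therefore enlarge $X_0$, keeping it closed and of dimension less than $e$, so that the normal form is a $C^1$ function of $W$ on $X\setminus X_0$. For generic $\theta$, we have $\Psi(\theta)\notin X_0$. The normal form is then a Lipschitz function on a neighborhood of $\Psi(\theta)$ in $X$.

Let $\hat\pi$ be the observed frequencies, and let $\mathrm{KL}$ be the divergence between Bernoulli laws. The assumption on $\hat\theta_N$ gives
$$\sum_{i<j}\mathrm{KL}\bigl(\hat\pi_{ij}\,\|\,\pi_{ij}(\hat\theta_N)\bigr)\le\sum_{i<j}\mathrm{KL}\bigl(\hat\pi_{ij}\,\|\,\pi_{ij}(\theta)\bigr)+\frac1N=O_P(N^{-1}).$$
By Pinsker's inequality, $\pi(\hat\theta_N)-\pi(\theta)=O_P(N^{-1/2})$. The estimated means are thus increasing with probability tending to one, and $\Psi(\hat\theta_N)-\Psi(\theta)=O_P(N^{-1/2})$. The Lipschitz bound finishes the proof. $\square$

### A.7 Proof of Theorem 5.1

Write $|jlm|=\det(q_j,q_l,q_m)$ and $\delta_{jl}=\mu_l-\mu_j$. The space $S$ does not depend on $\mu$, and it is generic among the subspaces of codimension three that contain $\mathbf 1$. So the $q_j$ are generic subject to $\sum_jq_j=0$. A generic configuration can be rescaled to satisfy this constraint, so the $q_j$ represent generic points of the projective plane. In particular, $|jlm|\neq0$ for distinct indices.

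By the Cauchy–Binet formula,
$$F(u):=\det\Gamma(u)=\sum_{j<l<m}F_{jlm}u_ju_lu_m,\qquad F_{jlm}=|jlm|\,\delta_{jl}\delta_{jm}\delta_{lm}\ne0. \tag{13}$$
The expression for $F_{jlm}$ is symmetric in its indices.

**Step 1: Interpolate $F$.** Fix generic anchor parameters. We claim that a multilinear cubic form $G$ that vanishes on all possible non-anchor rows is a multiple of $F$.

These rows are $u_j(\tau)=h_j/(\tau-\mu_j)^2$. Here $\tau$ is the item's mean, and $h$ ranges over an open subset of an affine hyperplane of $S$ that avoids the origin. By homogeneity, $G(u(\tau))=0$ for all $h\in S$ and all $\tau$ other than the anchor means.

Fix an anchor $a$, and write $G=u_aG_a+G'$, where $G_a$ and $G'$ do not involve $u_a$. Then
$$h_aG_a(u(\tau))=-(\tau-\mu_a)^2G'(u(\tau)).$$
So $G_a(u(\tau))$ and its derivative vanish at $\tau=\mu_a$. This holds when $h_a\ne0$, and by continuity for all $h\in S$.

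Put $\zeta_j=1/(\mu_a-\mu_j)$ for $j\ne a$, let $Z=\operatorname{diag}\zeta$, and define $Q(h)=G_a(Z^2h)$ on $\mathbb R^{b-1}$. Let $S_a$ be the projection of $S$ that omits coordinate $a$. For $h\in S_a$, we have shown that $Q(h)=0$ and that the derivative of $Q$ at $h$ in direction $Zh$ vanishes.

The space $S_a$ is cut out by two linear forms $\alpha,\beta$. Their coefficient pairs $(\alpha_j,\beta_j)$ are the images of the $q_j$ in $\mathbb R^3/\mathbb Rq_a$, so they are pairwise non-proportional. The forms $\alpha,\beta,\alpha Z,\beta Z$ are independent for generic $\mu$. Indeed, a $4\times4$ minor of their coefficients is a polynomial in four of the $\zeta_j$, and it is nonzero at $(0,0,1,1)$.

Since $Q$ vanishes on $S_a$, we can write $Q=\alpha\alpha'+\beta\beta'$ with linear forms $\alpha',\beta'$. The derivative condition says that $(\alpha Z)\alpha'+(\beta Z)\beta'=0$ on $S_a$. By unique factorization, $\alpha'=\kappa\,\beta Z$ and $\beta'=-\kappa\,\alpha Z$ on $S_a$ for some scalar $\kappa$. Therefore
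$$Q=\kappa\bigl(\alpha\cdot\beta Z-\beta\cdot\alpha Z\bigr)+Q_0(\alpha,\beta)$$
for a binary quadratic form $Q_0$.

The form $Q$ has no square terms. If $\kappa=0$, then $Q_0$ vanishes at every $(\alpha_j,\beta_j)$ and is zero. The possible $Q$ thus form a space of dimension at most one. Since $F$ is an admissible cubic, $G_a$ is a multiple of $\partial F/\partial u_a$. All coefficients in (13) are nonzero, so the multiples for different $a$ agree. This proves the claim.

Each new generic row therefore lowers the dimension of the space of interpolating multilinear cubics by one, until only the multiples of $F$ remain. Gaussian elimination on $\binom b3-1$ rows finds $F$ up to scale in $O(r^9)$ operations.

**Step 2: Recover the cross-ratios of the anchor means.** Let $m\ge4$ and $e\notin\{1,2,3,m\}$ be anchors. Substituting (13) into the Plücker identity $|e12||e3m|-|e13||e2m|+|e1m||e23|=0$ gives
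$$\frac{F_{e12}F_{e3m}}{\delta_{12}\delta_{3m}}-\frac{F_{e13}F_{e2m}}{\delta_{13}\delta_{2m}}+\frac{F_{e1m}F_{e23}}{\delta_{1m}\delta_{23}}=0.$$
Since $b\ge6$, there are at least two choices of $e$. They give two linear equations for the reciprocals of the three denominators. These equations are generically independent, because $|e12||e3m|/(|e13||e2m|)$ is a nonconstant function of the projective point $q_e$.

We thus obtain the cross-ratio of $\mu_1,\mu_2,\mu_3,\mu_m$. This gives $\tilde\mu_j=\phi(\mu_j)$ for every anchor, where $\phi$ is the unknown Möbius map that sends $\mu_1,\mu_2,\mu_3$ to $0,1,2$. Generically,
$$\phi(\tau)=\tau_\infty+\frac{\eta}{\tau-\mu_*},$$
where $\eta\ne0$ and $\mu_*$ is not the mean of any item.

**Step 3: Recover all means.** Put $g_j=1/(\mu_j-\mu_*)$ and $\tilde q_j=q_j/g_j^2$. Then $\tilde\delta_{jl}:=\tilde\mu_l-\tilde\mu_j=-\eta g_jg_l\delta_{jl}$. By (13), the known numbers $F_{jlm}/(\tilde\delta_{jl}\tilde\delta_{jm}\tilde\delta_{lm})$ equal $\det(\tilde q_j,\tilde q_l,\tilde q_m)$ up to a common factor. Cramer's rule gives the $\tilde q_j$ up to a change of basis, which does not affect what follows.

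Define $\tilde\Gamma$ like $\Gamma$, with $\tilde q_j,\tilde\mu_j$ in place of $q_j,\mu_j$. Consider the equation
$$\tilde\Gamma(u)\,(\tau^2,-2\tau,1)^\top=\sum_{j\le b}u_j(\tau-\tilde\mu_j)^2\tilde q_j=0.$$
By (4), it holds for the row $u$ of a non-anchor $i$ at $\tau=\tilde\mu_i:=\phi(\mu_i)$. Since $\sum_jq_j=0$, it also holds for $u=\mathbf 1$ at $\tau=\tau_\infty$.

In both cases $\tilde\Gamma(u)$ generically has rank two. To see this, note that it differs from $\Gamma(u)$ by invertible factors. The column space of $\Gamma(u)$ contains $\sum_jh_j\chi_jq_j$ and $\sum_jh_j\chi_j^2q_j$, where $(h_j,\chi_j)=(D_{ij},1/(\mu_j-\mu_i))$ in the first case and $(h_j,\chi_j)=(1,\mu_j)$ in the second. These two vectors are independent at $\chi=(1,2,0,\dots,0)$, and hence for generic means.

The kernels therefore give every $\tilde\mu_i$ and $\tau_\infty$. The numbers $1/(\tilde\mu_i-\tau_\infty)=(\mu_i-\mu_*)/\eta$ are the means up to an affine map. The sign of one $\Phi^{-1}(\pi_{ij})$ fixes their orientation.

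**Step 4: Recover the variances and loadings.** Equation (2) now gives $D_{ij}$ for all measured pairs, in the chosen scale. The vectors $(\tilde\mu_j-\tau_\infty)^2\tilde q_j$ give the $q_j$ up to a change of basis. For an anchor $a$, the vector $(\|p_a-p_j\|^2+v_a+v_j)_{j\le b}$ lies in $S$. Hence
$$2v_aq_a+\sum_{j\le b,\ j\ne a}D_{aj}q_j=0,$$
which determines $v_a$. We then know all distances between anchor loadings, and a Cholesky factorization gives these loadings up to a rigid motion.

For a non-anchor $i$, the equations
$$D_{ij}-v_j-\|p_j\|^2=(\|p_i\|^2+v_i)-2p_j^\top p_i,\qquad j\le b,$$
are linear in $p_i$ and $\|p_i\|^2+v_i$. They have a unique solution, because the anchor loadings affinely span $\mathbb R^r$. Their coefficient matrix is the same for all $i$, so each item costs $O(r^2)$ operations. The total cost is $O(r^9+nr^2)$. $\square$
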